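# ADMM with Low-Dimensional Projections for Strictly Convex Quadratic Programs: Lower Bounds over All Extended Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how much the alternating direction method of multipliers (ADMM) can gain from rewriting the constraints of a strictly convex quadratic program (QP). A reformulation may use any number of auxiliary variables and redundant constraints. It must be independent of the linear cost, leave the objective in the first ADMM block, and project onto a product of convex sets of dimension at most $r$. The step-size is constant during a run. For every fixed $r$, we show that the best worst-case Q-linear rate on bound-constrained QPs with condition number $\kappa$ is exactly $\sqrt\kappa/(1+\sqrt\kappa)$. This is the rate that Raghunathan and Di Cairano obtain without reformulation. We also construct a cone with $n$ facets on which, for the identity Hessian, their algorithm brings both the solution error and the residual to $2^{-n}$ in $n$ iterations. Every reformulation needs $2^{\Omega(n/r)}/O(n)$ iterations for some linear cost, from any starting point independent of that cost. Hence no convergence rate that depends only on the Hessian is possible with projections of bounded dimension.

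## I. INTRODUCTION

The Alternating Direction Method of Multipliers (ADMM) goes back to work of the 1970s on variational problems [1]; see [2] for a survey. On a QP it alternates between a linear system, whose matrix can be factored in advance, and a projection.

Optimal step-sizes for strictly convex QPs were derived in [3] for constraint matrices of full row rank. Raghunathan and Di Cairano [4] removed this assumption by projecting onto the whole feasible set. They obtained the Q-linear rate $\sqrt\kappa/(1+\sqrt\kappa)$, where $\kappa$ is the condition number of the Hessian. That projection can be expensive, and [4] ends by proposing to carry the analysis over to an algorithm with simple subproblems. The sequel [7] projects only onto bounds, but its rate also depends on the geometry of the constraints.

The question matters in Model Predictive Control (MPC). With input constraints, many QPs are solved with the same Hessian and feasible set and with different linear costs. Much offline effort can therefore go into the formulation. One can scale the constraints [5], [8], group them into small blocks, duplicate variables, add redundant inequalities, or describe the feasible set as the projection of a set in a larger space.

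The lower bounds known to us do not cover this freedom. Those of [5], [6] concern a given splitting. For instance, the tight example in [5] has a diagonal Hessian, which scaling turns into the identity. Some matrices cannot be improved by diagonal scaling [9], but this says nothing about additional variables. The bounds of [10]–[12] restrict the iterates to spans generated by matrix-vector products, whereas here the matrices are known and may be factored.

In this paper we bound the performance of all reformulations of the constraints, of any size, that are independent of the linear cost and whose projection splits into blocks of dimension at most $r$. The objective stays in the first block, and the step-size is constant during a run. We prove the following.

- On bound-constrained QPs the worst-case rate of [4] cannot be improved, even if the step-size is tuned to each linear cost. The same holds for its relaxed version.
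- In dimension $n=O(r\log\kappa)$, order $\sqrt\kappa/n$ iterations are already needed, from any fixed starting point, to make both the solution error and the residual polynomially small.
- For the identity Hessian and a cone with $n$ facets, this count is $2^{\Omega(n/r)}/O(n)$. Thus the independence of the rate in [4] from the constraints cannot be kept with projections of bounded dimension.

The pairing of slacks with multipliers that we use is the basis of the theory of extended formulations [13], [14]. That theory bounds the size of a formulation, or rules out formulations with small blocks [15]. Our feasible sets have small linear descriptions, and we bound the number of iterations instead. We also use the fact, familiar from communication complexity [16], [17], that a Hadamard matrix is nearly uncorrelated with matrices of low rank.

Section II defines the reformulations and the iteration. Section III reduces the lower bounds to the existence of a finite family of test problems. Sections IV and V construct two such families, and Section VI concludes.

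*Notation:* We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_Q^2=x^TQx$, and $\mathbf 1$ for the vector of ones. The projection onto a closed convex set $\mathcal Z$ is $\mathbb P_{\mathcal Z}$. As in [4], $\lambda\perp w\in\mathcal Z$ means that $w\in\mathcal Z$ and $\lambda^T(w'-w)\ge0$ for all $w'\in\mathcal Z$. Equivalently, $w=\mathbb P_{\mathcal Z}(w-\lambda)$. The maps $\mathbb P_{\mathcal Z}$ and $I-\mathbb P_{\mathcal Z}$ are nonexpansive, and the latter is the gradient of $\frac12\operatorname{dist}(\cdot,\mathcal Z)^2$. For $N=2^d$, the Hadamard matrix $H$ has entries $H_{st}=(-1)^{s^Tt}$, $s,t\in\{0,1\}^d$. It satisfies $\|H\|=\sqrt N$ and $\sum_{s,t}H_{st}=N$.

## II. ADMM ALGORITHM FOR REFORMULATED QUADRATIC PROGRAMS

We study the problem
$$\min_y\ \tfrac12y^TQy+q^Ty\quad\text{s.t. } y\in\mathcal Y, \tag{1}$$
where $Q\succ0$ and the closed convex set $\mathcal Y\subset\mathbb R^n$ are fixed and $q$ varies. If $y^*$ is the solution, we call $c^*=Qy^*+q$ its multiplier. Except in Corollary 1, we make the following assumption, which covers the unit box and the orthant.

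*Assumption 1:* $[0,1]^n\subset\mathcal Y\subset\mathbb R^n_+$.

*Definition 1:* A *formulation of width $r$* is a tuple $(A,B,b,\mathcal Z)$ such that
$$\mathcal Y=\{y:\ Ay+Bu+b\in\mathcal Z\ \text{for some } u\},$$
where $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_J$ and each $\mathcal Z_j$ is a closed convex subset of $\mathbb R^{r_j}$ with $r_j\le r$.

The number $J$ and the dimension of $u$ are unrestricted. The formulation may depend on $Q$ and $\mathcal Y$ in any way, but not on $q$.

We apply ADMM to the constraints $Ay+Bu+b=w$, $w\in\mathcal Z$. With unit step-size and relaxation parameter $\theta\in(0,2]$, one iteration is the map $v\mapsto T_qv$ defined by
$$\begin{aligned}
w&=\mathbb P_{\mathcal Z}(v),\qquad \lambda=w-v,\\
(\hat y,\hat u)&\in\arg\min_{y,u}\ \tfrac12y^TQy+q^Ty+\tfrac12\|Ay+Bu+b-w-\lambda\|^2,\\
z&=A\hat y+B\hat u+b-w,\qquad T_qv=v+\theta z .
\end{aligned} \tag{2}$$
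Standard ADMM has $\theta=1$. The estimate $\hat y$ and the residual $z$ are uniquely determined by $v$ and $q$. The optimality conditions of the minimization in (2) are
$$A^T(\lambda-z)=Q\hat y+q,\qquad B^T(\lambda-z)=0. \tag{3}$$

ADMM with step-size $\beta>0$ is (2) applied to the formulation $\sqrt\beta\,(A,B,b,\mathcal Z)$. We always express the iteration in these scaled variables.

Let $\mathcal V(q)$ be the set of fixed points of $T_q$. We say that $T_q$ has *rate* $\alpha$ if $\mathcal V(q)\neq\emptyset$ and
$$\operatorname{dist}(T_qv,\mathcal V(q))\le\alpha\operatorname{dist}(v,\mathcal V(q))\quad\text{for all } v.$$
It has *halving time* $K$ if the same holds with $T_q^K$ in place of $T_q$ and $\alpha=1/2$. We also use the *error*
$$E_q(v)=\big(\|\hat y-y^*\|_Q^2+\|z\|^2\big)^{1/2},$$
which is small when the estimate is accurate and the residual is small.

To describe the fixed points, define the closed convex sets
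$$\begin{aligned}
\mathcal W(y)&=\{w\in\mathcal Z:\ w-Ay-b\in\operatorname{range}B\},\\
\mathcal M(c)&=\{\lambda:\ A^T\lambda=c,\ B^T\lambda=0,\ \lambda^T(w-b)\ge0\ \ \forall w\in\mathcal Z\}.
\end{aligned}$$
They satisfy
$$\lambda^T(w-b)=c^Ty\quad\text{for } w\in\mathcal W(y),\ \lambda\in\mathcal M(c). \tag{4}$$

*Lemma 1:* At every $v\in\mathcal V(q)$ we have $\hat y=y^*$, $w\in\mathcal W(y^*)$, $A^T\lambda=c^*$ and $B^T\lambda=0$. If $y\in\mathcal Y$, $c\ge0$ and $c^Ty=0$, then (1) with $q=c-Qy$ has solution $y$ and multiplier $c$, and
$$\mathcal V(q)=\mathcal W(y)-\mathcal M(c).$$
Moreover, $\lambda\perp w\in\mathcal Z$ for all $w\in\mathcal W(y)$ and $\lambda\in\mathcal M(c)$.

*Proof:* At a fixed point $z=0$, so $w\in\mathcal W(\hat y)$. For $y'\in\mathcal Y$ and $w'\in\mathcal W(y')$, (3) gives
$$(Q\hat y+q)^T(y'-\hat y)=\lambda^T(w'-w)\ge0.$$
Hence $\hat y=y^*$, and the first claim follows from (3).

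For the second claim, $y$ is optimal because $c^T(y'-y)=c^Ty'\ge0$ on $\mathcal Y$. Suppose that $w\in\mathcal W(y)$, $A^T\lambda=c$ and $B^T\lambda=0$. Then $\lambda^T(w-b)=0$, so $\lambda\perp w\in\mathcal Z$ is equivalent to $\lambda\in\mathcal M(c)$. In that case (3) holds at $v=w-\lambda$ with $\hat y=y$ and $z=0$. ■

With step-size $\beta$, the sets $\mathcal W$ and $\mathcal M$ become $\sqrt\beta\,\mathcal W$ and $\mathcal M/\sqrt\beta$.

### A. ADMM Approaches of [3], [4] and [5]

The algorithm of [4] has $A=I$, $b=0$, $\mathcal Z=\mathcal Y$ and no $u$. Up to scaling, $v$ is the variable used there to measure convergence. For bound constraints this formulation has width 1. Let $\kappa=\lambda_{\max}(Q)/\lambda_{\min}(Q)$. With $\beta^*=\sqrt{\lambda_{\min}(Q)\lambda_{\max}(Q)}$, every $T_q$ has rate
$$\alpha^*=1-\frac{\theta}{1+\sqrt\kappa}. \tag{5}$$
This is [4, Theorem 3] for $\theta=1$, and follows from [5, Theorem 2 and Remark 3] for $\theta\in(0,2]$.

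The slack formulation of [3] has width 1, with $\mathcal Z$ an orthant. Diagonal metrics as in [5], and block-diagonal ones, amount to linear changes of coordinates within the blocks. Proximal terms correspond to blocks $\mathcal Z_j=\mathbb R$. Linear equations on the auxiliary variables that are kept in the first subproblem can be eliminated by reparametrizing $u$.

Some limit on the width is necessary. The formulation $A=Q^{1/2}$, $\mathcal Z=Q^{1/2}\mathcal Y$ has width $n$ and, for $\theta=1$, rate $1/2$.

## III. LOWER BOUNDS ON CONVERGENCE

We first show that fast convergence forces the fixed points to vary slowly with $q$. We then show that this is impossible in a formulation of small width.

*Lemma 2:* For all $v,v',q,q'$,
$$\|T_qv-T_{q'}v'\|^2\le\|v-v'\|^2+\tfrac\theta2\|q-q'\|_{Q^{-1}}^2. \tag{6}$$
Moreover, $E_q(v)\le\operatorname{dist}(v,\mathcal V(q))$.

*Proof:* Let $\Delta$ denote the difference between the two evaluations of (2). The variational inequalities give $\Delta w^T\Delta\lambda\le0$. Since $\Delta w+\Delta z=A\Delta\hat y+B\Delta\hat u$, (3) yields
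$$\|\Delta\hat y\|_Q^2+\Delta q^T\Delta\hat y=(\Delta w+\Delta z)^T(\Delta\lambda-\Delta z)\le-\Delta z^T\Delta v-\|\Delta z\|^2. \tag{7}$$
The left side is at least $-\frac14\|\Delta q\|_{Q^{-1}}^2$. As $\theta^2\le2\theta$,
$$\|\Delta v+\theta\Delta z\|^2\le\|\Delta v\|^2+2\theta\big(\Delta z^T\Delta v+\|\Delta z\|^2\big),$$
which proves (6). For $q'=q$ and $v'\in\mathcal V(q)$, (7) gives $E_q(v)^2\le\|z\|\,\|v-v'\|\le E_q(v)\|v-v'\|$. ■

In particular, $T_q$ is nonexpansive, so $\mathcal V(q)$ is closed and convex.

*Lemma 3:* Let $\Lambda>0$. Suppose that $T_q$ has rate $\alpha\le1-\theta/(1+\Lambda^2)$, or halving time $K\le\Lambda^2/(2\theta)$. Let $q'$ have the same solution or the same multiplier as $q$. Then
$$\operatorname{dist}(v',\mathcal V(q))\le\Lambda\|q-q'\|_{Q^{-1}}\quad\text{for all } v'\in\mathcal V(q').$$

*Proof:* Put $p=q'-q$ and $\nu=\|p\|_{Q^{-1}}^2$. Let $v$ be the point of $\mathcal V(q)$ nearest to $v'$, and let $h=v-v'$. We may assume $h\ne0$, so that $\nu>0$.

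In the case of a halving time, (6) gives $\|T_q^Kv'-v'\|^2\le\theta K\nu/2$. Hence $\|h\|\le\sqrt{\theta K\nu/2}+\|h\|/2$, and the claim follows.

In the case of a rate, let $(y,c,w,\lambda)$ and $(y',c',w',\lambda')$ be the quantities that Lemma 1 attaches to $v$ and $v'$. Let $\hat y$ and $z$ come from the evaluation of $T_qv'$, and put $e=\hat y-y'$ and $\gamma=h^Tz$. The set $\mathcal V(q)$ lies in the half-space $\{x:h^T(x-v)\ge0\}$. Therefore
$$\alpha\|h\|\ge\operatorname{dist}(v'+\theta z,\mathcal V(q))\ge\|h\|-\theta\gamma/\|h\|,$$
which gives
$$\gamma\ge\|h\|^2/(1+\Lambda^2)>0. \tag{8}$$

By (3), $A^Tz=p-Qe$ and $B^Tz=0$. Also $z-Ae\in\operatorname{range}B$ and $h=(w-w')-(\lambda-\lambda')$. It follows that
$$\begin{aligned}
\|z\|^2&=p^Te-\|e\|_Q^2\le p^Te-(p^Te)^2/\nu,\\
\gamma&=(y-y')^T(p-Qe)+(c'-c)^Te .
\end{aligned}$$
Now $p=(c'-c)+Q(y-y')$. Thus $\gamma=p^Te$ if $y=y'$, and $\gamma=\nu-p^Te$ if $c=c'$. In both cases $\|z\|^2\le\gamma-\gamma^2/\nu$.

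Combining this with $\gamma^2\le\|h\|^2\|z\|^2$ gives $\gamma\le\|h\|^2/(1+\|h\|^2/\nu)$. Comparison with (8) shows that $\|h\|^2\le\Lambda^2\nu$. ■

The width enters only through the next lemma.

*Lemma 4:* Let $\phi=\frac12\operatorname{dist}(\cdot,\mathcal Z)^2$, where $\mathcal Z$ has blocks of dimension at most $r$. For vectors $o,a_s,\tilde a_t$ define
$$\Gamma_{st}=\phi(o+a_s+\tilde a_t)-\phi(o+a_s)-\phi(o+\tilde a_t)+\phi(o).$$
Then
$$\Big|\frac1{N^2}\sum_{s,t}H_{st}\Gamma_{st}\Big|\le6N^{-\frac1{2r+2}}\Big(\frac1N\sum_s\|a_s\|^2\Big)^{\frac12}\Big(\frac1N\sum_t\|\tilde a_t\|^2\Big)^{\frac12}.$$

*Proof:* The function $\phi$ is a sum over the blocks. By the Cauchy–Schwarz inequality it suffices to treat one block. Since $\nabla\phi$ is nonexpansive,
$$|\Gamma_{st}|\le\|a_s\|\|\tilde a_t\|,\qquad|\Gamma_{st}-\Gamma_{s't}|\le\|a_s-a_{s'}\|\|\tilde a_t\|. \tag{9}$$
We use only (9), which is homogeneous. We may therefore assume that both mean squares equal 1. Put $\xi=\sqrt3\,N^{-1/(2r+2)}$. If $\xi\ge1$ the claim follows at once from (9), so let $\xi<1$.

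Scan the points $a_s$ with $\|a_s\|\le1/\xi$ in order of increasing norm. Keep a point if it is farther than $\xi$ from all points kept so far. By comparing volumes, the number of kept points is at most
$$(1+2/\xi^2)^r\le(3/\xi^2)^r=N^{r/(r+1)}.$$
Each scanned point is within $\xi$ of a kept point of no larger norm.

Form $\Gamma'$ from $\Gamma$ by replacing the row of each scanned point by the row of such a kept point, and all other rows by zero. The unscanned points satisfy $\|a_s\|\le\xi\|a_s\|^2$. Hence (9) gives
$$N^{-2}\sum_{s,t}|\Gamma_{st}-\Gamma'_{st}|\le2\xi,\qquad\|\Gamma'\|_F\le N.$$
Finally,
$$\Big|\sum_{s,t}H_{st}\Gamma'_{st}\Big|\le\|H\|\sqrt{\operatorname{rank}\Gamma'}\,\|\Gamma'\|_F\le N^{2-\frac1{2r+2}},$$
and $2\sqrt3+1<6$. ■

We now introduce the test problems. Row labels $s$ and column labels $t$ of $H$ are regarded as distinct symbols.

*Definition 2:* A *test family* for $Q$, with constants $g>0$ and $\ell$, consists of pairs $(y_i,c_i)\in[0,1]^n\times\mathbb R^n_+$ with $\|y_i\|_Q\le1$ and $\|c_i\|_{Q^{-1}}\le1$. The index $i$ runs over a root $0$, the rows $s$, the columns $t$ and the entries $st$ of $H$. We require:

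(a) $y_0=c_0=0$, $c_s=0$, $y_t=0$, and $c_t^Ty_s=g$ for all $s,t$.

(b) If $H_{st}=1$, then $c_{st}=0$, $c_t^Ty_{st}=0$ and $\|y_{st}-y_s\|_Q\le\ell$.

(c) If $H_{st}=-1$, then $y_{st}=0$, $c_{st}^Ty_s=0$ and $\|c_{st}-c_t\|_{Q^{-1}}\le\ell$.

For a given width $r$, we put
$$\omega=\big(\ell^2+12N^{-\frac1{2r+2}}\big)/g. \tag{10}$$

Thus $y_s$ and $c_t$ can be made complementary by a small change in one of them, and $H_{st}$ specifies which one. If the fixed points vary slowly, the second differences of $\phi$ reveal this choice, contrary to Lemma 4. The next lemma makes this precise.

*Lemma 5:* Consider a test family and a formulation of width $r$. Suppose that pairs $\lambda_i\perp w_i\in\mathcal Z$ satisfy
$$|(\lambda_i-\lambda_0)^T(w_j-w_0)-c_i^Ty_j|\le\tau\quad\text{for all } i,j, \tag{11}$$
and, for all $s,t$,
$$\begin{gathered}
\|w_s-w_0\|\le\Lambda,\qquad\|\lambda_t-\lambda_0\|\le\Lambda,\\
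\|w_{st}-w_s\|\le\Lambda\ell\ \text{ if } H_{st}=1,\qquad\|\lambda_{st}-\lambda_t\|\le\Lambda\ell\ \text{ if } H_{st}=-1.
\end{gathered} \tag{12}$$
Then $g(1-\omega\Lambda^2)\le12\tau$.

*Proof:* Let $G(i,j)=\lambda_i^T(w_j-w_i)\ge0$. Since $c_i^Ty_i=0$, (11) with $j=i$ gives $G(i,0)+G(0,i)\le\tau$. The identity
$$G(i,j)=(\lambda_i-\lambda_0)^T(w_j-w_0)+G(i,0)+G(0,j)$$
then shows that
$$c_i^Ty_j-\tau\le G(i,j)\le c_i^Ty_j+3\tau. \tag{13}$$

Define
$$\psi(i,j)=\phi(w_j-\lambda_i)-\tfrac12\|\lambda_i\|^2=\min_{w\in\mathcal Z}\ \lambda_i^T(w-w_j)+\tfrac12\|w-w_j\|^2.$$
For any indices $i',j'$,
$$-G(i',j)-\tfrac12\|\lambda_{i'}-\lambda_i\|^2\le\psi(i,j)\le G(i,j')-G(i,j)+\tfrac12\|w_{j'}-w_j\|^2. \tag{14}$$
The upper bound comes from $w=w_{j'}$. For the lower bound, completing the square shows that the minimized expression is at least $\lambda_{i'}^T(w-w_j)-\frac12\|\lambda_{i'}-\lambda_i\|^2$. We then use $\lambda_{i'}^T(w-w_{i'})\ge0$.

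Taking $i'=i$ and $j'=j$ in (14) gives $\psi(0,0)=0$ and $\psi(t,0),\psi(0,s)\in[-\tau,0]$. Let $\Gamma$ be the matrix of Lemma 4 for $o=w_0-\lambda_0$, $a_s=w_s-w_0$ and $\tilde a_t=\lambda_0-\lambda_t$. Then
$$\Gamma_{st}=\psi(t,s)-\psi(0,s)-\psi(t,0).$$

Apply (14) to $\psi(t,s)$, with $j'=st$ if $H_{st}=1$ and with $i'=st$ otherwise. By (13),
$$\begin{aligned}
\Gamma_{st}&\le-g+\tfrac12\Lambda^2\ell^2+6\tau&&\text{if } H_{st}=1,\\
\Gamma_{st}&\ge-\tfrac12\Lambda^2\ell^2-3\tau&&\text{if } H_{st}=-1.
\end{aligned}$$
In both cases $-H_{st}(\Gamma_{st}+g/2)\ge\frac12(g-\Lambda^2\ell^2)-6\tau$. Averaging, and using $\sum H_{st}\ge0$ and Lemma 4, we obtain
$$6N^{-\frac1{2r+2}}\Lambda^2\ge\tfrac12(g-\Lambda^2\ell^2)-6\tau.$$
This is the claim. ■

*Theorem 1:* Let $Q_0$ have a test family, and let $Q=\operatorname{diag}(Q_0,Q_0)$. Under Assumption 1, fix a formulation of width $r$ and $\theta\in(0,2]$.

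(i) If for every $q$ there is a step-size for which $T_q$ has rate $\alpha$, then $\alpha\ge1-\theta/(1+1/\omega)$.

(ii) If for every $q$ there is a step-size for which $T_q$ has halving time $K$, then $K\ge1/(2\theta\omega)$.

(iii) For every step-size, every $v^0$ and every integer $0\le k\le1/(2\omega)$, there is a $q$ with $\|q\|_{Q^{-1}}\le1$ such that
$$E_q(T_q^jv^0)>\frac{g}{170(1+2\sqrt k)}\quad\text{for } j=0,\dots,k.$$

Claim (iii) also holds for $Q=Q_0$.

*Proof:* For (i) and (ii), suppose that for every $q$ the hypothesis of Lemma 3 holds with a common $\Lambda$ and some step-size $\beta(q)$. It suffices to show that $\Lambda^2\ge1/\omega$.

By Lemma 1, $\mathcal M(c)\ne\emptyset$ for every $c\ge0$. For each half $m=1,2$ of the coordinates, let
$$P_m=\sup\frac{\operatorname{dist}(w',\mathcal W(y))}{\|y-y'\|_Q},\qquad D_m=\sup\frac{\operatorname{dist}(\lambda',\mathcal M(c))}{\|c-c'\|_{Q^{-1}}}.$$
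The suprema are over distinct $y,y'\in\mathcal Y$ and distinct $c,c'\ge0$ supported on that half, and over $w'\in\mathcal W(y')$ and $\lambda'\in\mathcal M(c')$. The closed sets $\mathcal M(c)$ are pairwise disjoint, and by (4) so are the sets $\mathcal W(y)$. Hence all these ratios are positive.

Take $y,y'$ on one half and $c,c'$ on the other. Let $q=c-Qy$ and $\beta=\beta(q)$. Apply Lemmas 1 and 3 with $q'=c-Qy'$ and with $q'=c'-Qy$. Both components of a fixed point are nonexpansive functions of it, so
$$\sqrt\beta\operatorname{dist}(w',\mathcal W(y))\le\Lambda\|y-y'\|_Q,\qquad\operatorname{dist}(\lambda',\mathcal M(c))/\sqrt\beta\le\Lambda\|c-c'\|_{Q^{-1}}.$$
The step-size cancels in the product. Thus $P_1D_2\le\Lambda^2$ and $P_2D_1\le\Lambda^2$. All four suprema are therefore finite, and $P_mD_m\le\Lambda^2$ for some $m$. After scaling the formulation by $\sqrt{D_m/P_m}$, we have $P_m=D_m\le\Lambda$.

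Place the test family on half $m$. Choose $w_0\in\mathcal W(0)$ and $\lambda_0=0\in\mathcal M(0)$, and set
$$\begin{aligned}
w_s&=\mathbb P_{\mathcal W(y_s)}(w_0),& w_{st}&=\mathbb P_{\mathcal W(y_{st})}(w_s)&&\text{if } H_{st}=1,\\
\lambda_t&=\mathbb P_{\mathcal M(c_t)}(0),&\lambda_{st}&=\mathbb P_{\mathcal M(c_{st})}(\lambda_t)&&\text{if } H_{st}=-1.
\end{aligned}$$
Set all remaining $w_i$ to $w_0$ and all remaining $\lambda_i$ to $0$. Then $\lambda_i\perp w_i\in\mathcal Z$ by Lemma 1. Condition (11) holds with $\tau=0$ by (4), and (12) holds because $P_m=D_m\le\Lambda$. Lemma 5 gives $\Lambda^2\ge1/\omega$.

For (iii), we need only a test family for $Q$ itself. For $Q=\operatorname{diag}(Q_0,Q_0)$ one is obtained by padding with zeros. Let $\varepsilon$ be the stated threshold, and let $\varepsilon'=(1+2\sqrt k)\varepsilon=g/170$. Since $g\le1$, we have $\varepsilon'\le1/4$.

Run the iteration from $v^0$ for each $q_i=c_i-Qy_i$. These costs satisfy $\|q_i\|_{Q^{-1}}\le1$. Suppose that every run has error at most $\varepsilon$ at some iteration $j\le k$. Let $w_i,\lambda_i,\hat y_i,z_i$ be the quantities in (2) at $T_{q_i}^kv^0$.

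By nonexpansiveness the residual norm does not increase along a run. Thus $\|z_i\|\le\varepsilon$, and $v$ moves by at most $2k\varepsilon$ between iterations $j$ and $k$. By (7), $\hat y$ moves by at most $(2\varepsilon\cdot2k\varepsilon)^{1/2}$ in the $Q$-norm. Hence $e_i=\hat y_i-y_i$ satisfies $\|e_i\|_Q\le\varepsilon'$.

By (6), the $k$-th iterates of any two runs are within $\sqrt k\,\|q_i-q_{i'}\|_{Q^{-1}}$ of each other. This gives (12) with $\Lambda=\sqrt k$. It also gives $\|w_i-w_0\|\le\sqrt k$ and $\|\lambda_i-\lambda_0\|\le\sqrt k$ for all $i$. By (3), for all $i,i'$,
$$(\lambda_i-\lambda_0-z_i+z_0)^T(w_{i'}-w_0+z_{i'}-z_0)=\big(c_i+Q(e_i-e_0)\big)^T(y_{i'}+e_{i'}-e_0).$$
Expanding both sides shows that (11) holds with
$$\tau=4\sqrt k\,\varepsilon+4\varepsilon^2+4\varepsilon'+4\varepsilon'^2\le7\varepsilon'.$$
Lemma 5 now gives $g/2\le84g/170$, a contradiction. ■

## IV. QP ATTAINING THE OPTIMAL RATE

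From now on $\delta=\kappa^{-1/2}$. We construct a test family with $\omega$ arbitrarily close to $\delta$.

*Theorem 2:* Let $\kappa>1$, $r\ge1$ and $0<\eta\le1$. There is a $Q$ with condition number $\kappa$ and dimension at most $32(192\kappa/\eta^2)^{8r+8}$ with the following properties. They hold under Assumption 1, for every formulation of width $r$ and every $\theta\in(0,2]$.

(i) Any rate $\alpha$ and any halving time $K$ that are valid for all $q$ satisfy
$$\alpha\ge1-\frac{\theta}{1+\sqrt\kappa/(1+\eta)},\qquad K\ge\frac{\sqrt\kappa}{2\theta(1+\eta)},$$
even if the step-size depends on $q$.

(ii) For every step-size and every $v^0$, there is a $q$ with $\|q\|_{Q^{-1}}\le1$ such that $E_q(T_q^jv^0)>\eta\kappa^{-3/4}/3000$ for all $j\le\sqrt\kappa/4$.

*Proof:* Let $\rho$ be the power of $1/2$ in $(\eta\delta/8,\eta\delta/4]$. Let $N$ be the least power of 2 with $N\ge(192\kappa/\eta^2)^{2r+2}$. Identify $\{0,1\}^d$ with the field $\mathbb F$ of $N$ elements, and fix $S\subset\mathbb F$ with $|S|=\rho N$.

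We use the standard construction of pairwise independent events [18]. Let $a_s\in\{0,1\}^{N^2}$ be the indicator of
$$\{(x_1,x_2)\in\mathbb F^2:\ x_1+sx_2\in S\},$$
and let $\bar a_s=a_s-\rho\mathbf 1$. For $s\ne s'$, the map $(x_1,x_2)\mapsto(x_1+sx_2,x_1+s'x_2)$ is a bijection. Hence the $\bar a_s$ are orthogonal to each other and to $\mathbf 1$, and $\|\bar a_s\|^2=\rho(1-\rho)N^2$.

Define $Q_0$ on $\mathbb R^{N^2}\otimes\mathbb R^{N^2}$ by
$$Q_0(\bar a_s\otimes\bar a_t)=\delta^{H_{st}}\,\bar a_s\otimes\bar a_t,$$
and as the identity on the orthogonal complement of these vectors. Its condition number is $\kappa$. Before normalization, the nonzero test vectors are
$$\begin{aligned}
y_s&=a_s\otimes\mathbf 1,& y_{st}&=y_s-a_s\otimes a_t&&\text{if } H_{st}=1,\\
c_t&=\mathbf 1\otimes a_t,& c_{st}&=c_t-a_s\otimes a_t&&\text{if } H_{st}=-1.
\end{aligned}$$
All their entries are 0 or 1. We have $c_t^Ty_s=\rho^2N^4$, and $c_t^Ty_{st}=0$ or $c_{st}^Ty_s=0$ in the respective cases.

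The $y$-vectors have no component in the eigenspace of $1/\delta$, and the $c$-vectors have none in that of $\delta$. Hence their squared $Q_0$-norms and $Q_0^{-1}$-norms, respectively, are at most $\rho N^4$.

Next,
$$a_s\otimes a_t=\bar a_s\otimes\bar a_t+\big(\rho\,\bar a_s\otimes\mathbf 1+\rho\,\mathbf 1\otimes\bar a_t+\rho^2\,\mathbf 1\otimes\mathbf 1\big).$$
The vector in parentheses is fixed by $Q_0$. Its squared norm is $(1-(1-\rho)^2)\rho^2N^4\le2\rho^3N^4$. Thus $a_s\otimes a_t$ has squared norm at most $(\delta+2\rho)\rho^2N^4$, measured with $Q_0$ if $H_{st}=1$ and with $Q_0^{-1}$ if $H_{st}=-1$.

Dividing all vectors by $\sqrt\rho\,N^2\ge1$ gives a test family with $g=\rho$ and $\ell^2=(\delta+2\rho)\rho$. By (10),
$$\omega\le\delta+2\rho+\frac{12\eta^2\delta^2}{192\rho}\le(1+\eta)\delta.$$
Claim (i) follows from Theorem 1(i) and (ii). For claim (ii), use Theorem 1(iii) with $k=\lfloor\sqrt\kappa/4\rfloor$, noting that $1+2\sqrt k\le2\kappa^{1/4}$ and $g>\eta\delta/8$. ■

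Let $\mathcal Y$ be the unit box or the orthant. Combining (5) with Theorem 2 and letting $\eta\to0$ gives, for every $r$,
$$\sup_{n,\ Q:\ \operatorname{cond}(Q)=\kappa}\ \ \inf_{\text{formulations of width } r}\ \ \sup_q\ (\text{least rate of } T_q)=1-\frac{\theta}{1+\sqrt\kappa}.$$
For $\theta=1$ this is the rate of [4].

By (5), the bound on the halving time is sharp up to a constant factor. For fixed $\eta$ and $\theta=1$, claim (ii) is sharp up to a logarithmic factor. Indeed, for the algorithm of [4] we have $T_00=0$, so (6) gives $\|T_q0\|\le1$ when $\|q\|_{Q^{-1}}\le1$. Hence $\operatorname{dist}(0,\mathcal V(q))\le1+\sqrt\kappa$, and the tolerance in (ii) is reached from $v^0=0$ in $O(\sqrt\kappa\log(2\kappa))$ iterations.

## V. QP OF SMALL DIMENSION

The dimension in Theorem 2 is polynomial in $\kappa$. We now make it logarithmic, at the cost of a factor of order $n$ in the iteration count. The construction computes $H_{st}$ along a path in a graph. It uses the classical alternative between a cycle and a cut through a given arc [19].

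*Theorem 3:* Let $\kappa>1$ and $r\ge1$. Let $d\ge(2r+2)\log_2(48\kappa)$ be an integer, and put $n=12d+1$. There is a $Q\in\mathbb R^{n\times n}$ with condition number $\kappa$ with the following property under Assumption 1. For every formulation of width $r$, every step-size, every $\theta\in(0,2]$ and every $v^0$, there is a $q$ with $\|q\|_{Q^{-1}}\le1$ such that
$$E_q(T_q^jv^0)>\frac{\kappa^{-3/4}}{1400\,n}\quad\text{for all } j\le\frac{\sqrt\kappa}{4n}.$$

*Proof:* Consider the directed multigraph with vertices $(i,a)$ for $0\le i\le d$ and $(i,a,\sigma)$ for $1\le i\le d$, where $a,\sigma\in\{0,1\}$. Its arcs, and their states for given $s,t\in\{0,1\}^d$, are as follows.

- There are $4d$ *row arcs* $(i-1,a)\to(i,a,\sigma)$. Such an arc is open if $s_i=\sigma$ and closed otherwise.
- There are $8d$ *column arcs* $(i,a,\sigma)\to(i,\,a+\sigma\sigma'\bmod2)$, one for each $\sigma'\in\{0,1\}$. Such an arc is open if $t_i=\sigma'$ and closed otherwise.
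- There is one *return arc* $(d,0)\to(0,0)$.

Every vertex other than $(d,0)$ and $(d,1)$ has exactly one open outgoing arc. The open path from $(0,0)$ ends at $(d,\,s^Tt\bmod2)$.

Index the coordinates of $\mathbb R^n$ by the arcs. Let $\Sigma$ be diagonal, with entry $+1$ on the column arcs and $-1$ on all other arcs. Let $\mathcal S$ be the image under $\Sigma$ of the space of circulations. Let $Q$ equal $\delta I$ on $\mathcal S$ and $\delta^{-1}I$ on $\mathcal S^\perp$. Both subspaces are nonzero, so $Q$ has condition number $\kappa$.

Let $y_s$ be the indicator of the open row arcs and the return arc. Let $c_t$ be the indicator of the closed column arcs and the return arc. Then $c_t^Ty_s=1$.

Suppose that $H_{st}=1$. The open path and the return arc form a cycle. Let $f$ be its indicator, and put $y_{st}=y_s+\Sigma f$. This is a 0–1 vector that vanishes on the return arc and on the closed column arcs. Hence $c_t^Ty_{st}=0$. Since $\Sigma f\in\mathcal S$, we have $\|y_{st}-y_s\|_Q^2\le n\delta$.

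Suppose that $H_{st}=-1$. Let $\pi$ be the indicator of the vertices on the open path. On each arc let $f'$ equal $\pi(\text{tail})-\pi(\text{head})$, and put $c_{st}=c_t-\Sigma f'$. The vector $f'$ is orthogonal to all circulations, so $\|c_{st}-c_t\|_{Q^{-1}}^2\le n\delta$. The entries of $c_{st}$ are as follows.

- On the return arc $f'=-1$, so the entry is 0.
- On a row arc the entry is $f'$, and the head has no other incoming arc. If the arc is open, its head is on the path exactly when its tail is, so the entry is 0. If it is closed, its head is off the path, so the entry is 0 or 1.
- On an open column arc $f'\le0$, so the entry $-f'$ is 0 or 1. On a closed column arc the entry is $1-f'\in\{0,1,2\}$.

Thus $c_{st}\ge0$ and $c_{st}^Ty_s=0$.

All these vectors have squared $Q$-norm and $Q^{-1}$-norm at most $4n/\delta$. Multiplying them by $\sqrt{\delta/(4n)}$ gives a test family with $N=2^d$, $g=\delta/(4n)$ and $\ell^2=n\delta g$. Since $N^{-1/(2r+2)}\le\delta^2/48$, (10) gives $\omega\le2n\delta$. The claim follows from Theorem 1(iii) with $k=\lfloor\sqrt\kappa/(4n)\rfloor$ and $1+2\sqrt k\le2\kappa^{1/4}$. ■

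A change of variables moves the difficulty from the Hessian into the constraints.

*Corollary 1:* Let $r\ge1$, $d\ge12(r+1)$ and $n=12d+1$. There is a polyhedral cone $\mathcal Y\subset\mathbb R^n$, with nonempty interior and $n$ facets, such that the following hold for (1) with $Q=I$.

(i) The algorithm of [4] with $\beta^*=1$ has rate $1/2$. From $v^0=0$, its error after $n$ iterations is at most $2^{-n}$ whenever $\|q\|\le1$.

(ii) For every formulation of $\mathcal Y$ of width $r$, every step-size, every $\theta\in(0,2]$ and every $v^0$, there is a $q$ with $\|q\|\le1$ whose error exceeds $2^{-n}$ at all iterations
$$j\le\frac{2^{(n-1)/(48(r+1))}}{28\,n}.$$

*Proof:* Apply Theorem 3 with $\kappa=2^{d/(2r+2)}/48>1$, and call the resulting matrix $Q_0$. Let $\mathcal Y=Q_0^{1/2}\mathbb R^n_+$.

For the algorithm of [4] with $Q=I$, (2) reduces to $T_qv=(v-q)/2$. Claim (i) follows from Lemma 2.

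If $(A,B,b,\mathcal Z)$ is a formulation of $\mathcal Y$, then $(AQ_0^{1/2},B,b,\mathcal Z)$ is a formulation of $\mathbb R^n_+$ of the same width. The data $(I,q)$ in the first and $(Q_0,Q_0^{1/2}q)$ in the second give the same iterates $v$ and the same errors. Claim (ii) now follows from Theorem 3, because $4\sqrt{48}<28$ and $1400\,n\kappa^{3/4}\le2^n$. The last inequality holds since $\kappa\le2^{n/48}$ and $n\ge289$. ■

The count in (ii) is superpolynomial in $n$ whenever $r=o(n/\log n)$, while width $n$ gives rate $1/2$.

## VI. CONCLUSION

On bound-constrained QPs, the splitting and step-size of [4] attain the best worst-case Q-linear rate among all formulations of bounded width, whatever their size. On general polyhedra, replacing the full projection by projections of bounded dimension can increase the iteration count exponentially, even for the identity Hessian.

Our bounds concern the distance to the fixed points, or the solution error together with the residual. They do not bound the error in $y$ alone, and the bounds for a prescribed starting point require that point to be independent of $q$. We have not treated methods that change the metric during a run, such as [20], or that move part of the objective into the second block. It remains open whether the rate (5) is also optimal for the latter class.
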